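# A Short Proof of the Minimum Sampling Theorem for Countable Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a signal lies in one of countably many known subspaces of a Hilbert space, and that the largest dimension $N_{\min}$ of a sum of two of them is finite. Lu and Do showed that at least $N_{\min}$ linear samples are needed to identify every such signal, and that a dense collection of sampling sets attains this number. Their proof of density combines Gram determinants, the singular value decomposition, and the Baire theorem. In this paper, we replace these steps by a single extremal choice. We perturb the sampling vectors by weighted orthonormal bases, chosen to maximize the total energy. If two signals had the same samples, one reflection would increase that energy. The proof needs only compactness and the Pythagorean theorem. The same vectors satisfy explicit lower bounds on each sum of two subspaces. Applied at each frequency, the construction also attains the minimum number of channels, when that number is finite, for countable unions of finitely generated shift-invariant subspaces. For finite unions, it can be made stable.**

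***Index Terms*—sampling, union of subspaces, invertible, stable, Bang's lemma, shift-invariant spaces.**

## I. Introduction

A basic question about any signal model is how many linear measurements it takes to tell its signals apart. For a single subspace, the answer is the dimension. Many useful models, however, consist of a whole family of subspaces, and we are not told which one contains the signal.

*Example 1 (Sparse signals):* The linear combinations of $K$ elements of a countably infinite orthonormal basis form a countable union of $K$-dimensional subspaces. A sum of two of them can have dimension $2K$.

*Example 2 (Piecewise polynomials):* Consider signals on $[0,1]$ with $K$ polynomial pieces of degree less than $d$ and rational breakpoints. Each choice of breakpoints gives a subspace of $L^2([0,1])$. A sum of two of them can have dimension $(2K-1)d$.

Lu and Do [1] proved that, for a countable union, the largest dimension of such a sum, if finite, is exactly the number of samples required. Moreover, invertible sampling sets of that size are dense. We call this statement, which consists of Propositions 3 and 6 of [1], the *minimum sampling theorem*. Its lower bound is a dimension count, and the substance lies in the density statement. The proof in [1] attaches a Gram determinant to each pair of subspaces. It shows by a singular value decomposition that this determinant is nonzero on a dense open set, and intersects these sets by the Baire theorem.

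Other approaches are known. In a finite-dimensional ambient space, Blumensath and Davies [2] showed that almost every linear map of the minimum size is invertible on the union. Noethen's theorem on common complements [3] implies density in real Hilbert spaces; its proof uses volume estimates and an induction on the codimension. These two works also give measure-theoretic genericity, which we do not pursue. The shortest earlier route known to us is a folklore induction. It selects the sampling vectors one at a time, uses the Baire theorem at each stage to avoid countably many hyperplanes, and tracks the dimensions of the remaining null spaces.

The proof given here selects all the sampling vectors at once, as the maximizer of a sum of squares, and verifies invertibility by one identity. It involves no determinant, matrix factorization, category, measure, or induction on dimension. It holds in every real or complex Hilbert space, separable or not.

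The extremal idea comes from Bang's solution of the plank problem [4], where signs are chosen to maximize the length of a weighted sum of vectors. With one real sampling vector, our construction reduces to his. Kadets [5] and Ambrus [6] allowed more general sets of choices in place of signs. Maximizing the norm of a sum of rotated matrices is also familiar as the generalized Procrustes problem [7], whose optimality condition is a matrix form of inequality (11) below. Our contribution is to use orthonormal bases in place of signs and reflections in place of sign changes, and to observe that this proves the sampling theorem. None of these earlier results is used in the proof.

Section II fixes the setting and explains the idea. Section III reduces the sampling conditions to single subspaces. Section IV proves the theorem and derives stability bounds. Section V extends the construction to shift-invariant subspaces, and Section VI concludes.

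## II. Problem Formulation

### A. Framework: Linear Samples of a Union of Subspaces

Let $\mathcal H$ be a real or complex Hilbert space, with inner product linear in the first argument. The signal class is

$$\mathcal X=\bigcup_{\gamma\in\Gamma}\mathcal S_\gamma, \tag{1}$$

where each $\mathcal S_\gamma$ is a subspace of $\mathcal H$. Throughout, "countable" includes "finite." A set of sampling vectors $\Psi=\{\psi_n\}_{n\in\Lambda}$ defines the sampling operator

$$A:x\mapsto\{\langle x,\psi_n\rangle\}_{n\in\Lambda}, \tag{2}$$

which we require to be bounded from $\mathcal H$ to $l_2(\Lambda)$. This is automatic when $\Lambda$ is finite.

### B. Geometrical Viewpoint

Two signals have the same samples exactly when their difference is perpendicular to every sampling vector. Moving a vector in a direction perpendicular to itself makes it longer. Thus, whenever sampling loses information, there is a direction in which any motion of the sampling vectors increases their total energy.

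It therefore suffices to find a compact family of sampling sets within which such a motion is always available. A member of maximum energy can then lose no information. Sums of orthonormal bases form such a family, because reflecting a basis moves all of its vectors parallel to one prescribed direction.

## III. Conditions for Sampling Operators

### A. Definitions

We use the two notions introduced in [1].

*Definition 1 (Invertible sampling):* The operator $A$ is *invertible* for $\mathcal X$ if its restriction to $\mathcal X$ is one-to-one.

*Definition 2 (Stable sampling):* The operator $A$ is *stable* for $\mathcal X$, with bounds $0<\alpha\le\beta<\infty$, if

$$\alpha\|y\|^2\le\|Ay\|^2\le\beta\|y\|^2 \tag{3}$$

whenever $y=x_1-x_2$ with $x_1,x_2\in\mathcal X$.

### B. Reduction to Sums of Two Subspaces

Write $\widetilde{\mathcal S}_{\gamma,\theta}=\mathcal S_\gamma+\mathcal S_\theta$. The following reduction is due to Lu and Do [1, Props. 1 and 2].

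*Proposition 1:* The operator $A$ is invertible for $\mathcal X$ if and only if it annihilates no nonzero vector of any $\widetilde{\mathcal S}_{\gamma,\theta}$. It is stable with bounds $\alpha,\beta$ if and only if (3) holds on every $\widetilde{\mathcal S}_{\gamma,\theta}$.

*Proof:* Since $\mathcal S_\theta=-\mathcal S_\theta$, the differences $x_1-x_2$ of signals in $\mathcal X$ are exactly the vectors of $\bigcup_{\gamma,\theta}\widetilde{\mathcal S}_{\gamma,\theta}$. By linearity, $Ax_1=Ax_2$ means $A(x_1-x_2)=0$. Both statements follow. ∎

## IV. Union of Finite-Dimensional Subspaces

In this section, we assume that

$$N_{\min}\stackrel{\text{def}}{=}\sup_{\gamma,\theta\in\Gamma}\dim\widetilde{\mathcal S}_{\gamma,\theta}<\infty. \tag{4}$$

Propositions 2 and 3 together are the minimum sampling theorem.

### A. Minimum Sampling Requirement

*Proposition 2:* If $\{\psi_n\}_{n=1}^N$ gives an invertible sampling operator for $\mathcal X$, then $N\ge N_{\min}$.

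*Proof:* By Proposition 1, $A$ maps each $\widetilde{\mathcal S}_{\gamma,\theta}$ one-to-one into a space of dimension $N$. ∎

### B. Existence of Invertible Sampling Sets of Minimum Size

*Proposition 3 (Density of invertible sampling sets):* Let $\Gamma$ be countable and $N=N_{\min}<\infty$. Then the sets $\{\psi_n\}_{n=1}^N$ that give invertible sampling operators for $\mathcal X$ are dense in $\mathcal H^N$.

*Proof:* List the sums $\widetilde{\mathcal S}_{\gamma,\theta}$ as $\mathcal V_1,\mathcal V_2,\ldots$. Since $\dim\mathcal H\ge N$, we may enlarge each of them to have dimension exactly $N$. Fix any $\xi_1,\ldots,\xi_N\in\mathcal H$, and fix weights $w_k>0$ whose sum $W$ is as small as we please. For each choice of ordered orthonormal bases $(e_{k,1},\ldots,e_{k,N})$ of the spaces $\mathcal V_k$, put

$$\psi_n=\xi_n+\sum_k w_k\,e_{k,n},\qquad 1\le n\le N, \tag{5}$$

so that $\|\psi_n-\xi_n\|\le W$. Choose the bases to maximize the energy

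$$E=\sum_{n=1}^N\|\psi_n\|^2. \tag{6}$$

The maximum exists: the orthonormal bases of each $\mathcal V_k$ form a compact set, the product of these sets is compact, and $E$ is continuous on it because (5) converges uniformly.

Suppose that a unit vector $x\in\mathcal V_k$ satisfies $Ax=0$. The reflection $v\mapsto v-2\langle v,x\rangle x$ carries the $k$th basis to another orthonormal basis of $\mathcal V_k$. Using this basis instead replaces $\psi_n$ by

$$\psi_n'=\psi_n-2w_k\langle e_{k,n},x\rangle\,x. \tag{7}$$

Since $x$ is perpendicular to every $\psi_n$, the Pythagorean theorem gives

$$\sum_{n=1}^N\|\psi_n'\|^2=E+4w_k^2\sum_{n=1}^N|\langle e_{k,n},x\rangle|^2=E+4w_k^2>E. \tag{8}$$

This contradicts maximality. By Proposition 1, $A$ is invertible for $\mathcal X$. ∎

The proof of the theorem is now complete. Being one-to-one on a fixed finite-dimensional subspace is an open condition on $\Psi$. Hence the invertible sampling sets form a dense countable intersection of open sets, and we also recover the extra information contained in the category proof.

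### C. Stability Bounds

Repeating the computation (8) without assuming $Ax=0$ gives a quantitative statement. Let $A_\Xi$ denote the sampling operator of $\Xi=\{\xi_n\}_{n=1}^N$.

*Proposition 4:* Let $\mathcal V_1,\mathcal V_2,\ldots$ be any countable list of $N$-dimensional subspaces of $\mathcal H$, and let $w_k>0$ have finite sum $W$. If the bases in (5) maximize (6), then

$$\|Ay\|\ge w_k\|y\|\qquad\text{for every $k$ and every } y\in\mathcal V_k, \tag{9}$$

$$\|Ay-A_\Xi\,y\|\le W\|y\|\qquad\text{for every } y\in\mathcal H. \tag{10}$$

*Proof:* Let $x\in\mathcal V_k$ be a unit vector, and put $c_n=\langle e_{k,n},x\rangle$, so that $\sum_n|c_n|^2=1$. By (7) and maximality,

$$0\ge\sum_n\|\psi_n'\|^2-E=4w_k^2-4w_k\operatorname{Re}\sum_n c_n\langle x,\psi_n\rangle.$$

The Cauchy–Schwarz inequality then yields

$$w_k\le\operatorname{Re}\sum_n c_n\langle x,\psi_n\rangle\le\|Ax\|, \tag{11}$$

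which proves (9). Next, $Ay-A_\Xi\,y=\sum_k w_k\{\langle y,e_{k,n}\rangle\}_{n=1}^N$. By Bessel's inequality, the $k$th term has norm at most $w_k\|y\|$, which proves (10). ∎

In particular, suppose that there are only $M<\infty$ distinct sums $\widetilde{\mathcal S}_{\gamma,\theta}$. Taking $\xi_n=0$ and $w_k=1$, we obtain stable sampling with $N_{\min}$ vectors and with bounds $\alpha=1$ and $\beta=M^2$, whatever the angles between the subspaces.

### D. Application to the Examples

The theorem shows that the minimum number of samples is $2K$ in Example 1 and $(2K-1)d$ in Example 2. In both cases, choosing $\xi_n=0$ and $w_k=1/(k(k+1))$ gives an operator of norm at most one with $\|Ay\|\ge\|y\|/(k(k+1))$ on the $k$th sum.

For infinite unions, the dependence on $k$ cannot be removed in general. If $\{\phi_i\}$ is the basis in Example 1, then any finite sampling set satisfies

$$\sum_i\|A\phi_i\|^2\le\sum_n\|\psi_n\|^2<\infty.$$

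Thus $\|A\phi_i\|\to0$, and no finite sampling set is stable for that class.

## V. Union of Shift-Invariant Subspaces

For unions of shift-invariant subspaces, Lu and Do gave a lower bound on the number of sampling channels and attained it for multiband signals [1, Sec. V]. Eldar [8] studied unions built from a fixed finite family of generators. Anastasio and Cabrelli [9] extended the sampling conditions of [1] to sums that need not be closed. Here we show that Proposition 4 attains the lower bound, whenever it is finite, for every countable union of finitely generated shift-invariant subspaces. Nothing in Section IV depends on this extension.

### A. Shift-Invariant Subspaces and Their Fibers

Let $\mathcal H$ be the complex space $L^2(\mathbb R)$, and let $\widehat x(\omega)=\int x(t)e^{-j\omega t}dt$. The *fiber* of $x$ at $\omega\in[0,2\pi)$ is

$$Tx(\omega)=\{\widehat x(\omega+2\pi m)\}_{m\in\mathbb Z}.$$

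With the measure $d\omega/2\pi$, the map $T$ is unitary from $L^2(\mathbb R)$ onto $L^2([0,2\pi);l_2(\mathbb Z))$.

For a finite set $\Phi\subset L^2(\mathbb R)$, let $\mathcal S_\Phi$ be the closed span of its integer shifts, and let $J_\Phi(\omega)=\operatorname{span}\{T\phi(\omega):\phi\in\Phi\}$. We use two standard facts [10]. First,

$$x\in\mathcal S_\Phi\iff Tx(\omega)\in J_\Phi(\omega)\ \text{ for almost every }\omega. \tag{12}$$

Second, the length $\operatorname{len}(\mathcal S_\Phi)$, meaning the least number of generators, equals $\operatorname{ess\,sup}_\omega\dim J_\Phi(\omega)$.

We sample through $N$ channels,

$$A:x\mapsto\{\langle x,\psi_n(\cdot-m)\rangle\}_{1\le n\le N,\ m\in\mathbb Z}. \tag{13}$$

Call $\psi$ *admissible* if $\|T\psi(\omega)\|$ is essentially bounded. This is the condition for its channel to be a bounded operator [9, Th. 5.7], and we impose it on all sampling functions. The samples in channel $n$ are the Fourier coefficients of $\langle Tx(\omega),T\psi_n(\omega)\rangle$, so

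$$\|Ax\|^2=\frac1{2\pi}\int_0^{2\pi}\sum_{n=1}^N|\langle Tx(\omega),T\psi_n(\omega)\rangle|^2\,d\omega. \tag{14}$$

### B. Minimum Sampling Requirement

Let $\mathcal X=\bigcup_{\gamma\in\Gamma}\mathcal S_{\Phi_\gamma}$, where each $\Phi_\gamma$ is finite. In this section, set

$$N_{\min}\stackrel{\text{def}}{=}\sup_{\gamma,\theta\in\Gamma}\operatorname{len}(\mathcal S_{\Phi_\gamma\cup\Phi_\theta}). \tag{15}$$

The space $\mathcal S_{\Phi_\gamma\cup\Phi_\theta}$ is the closure of $\widetilde{\mathcal S}_{\gamma,\theta}$. The next bound is [1, Prop. 7], which we prove without assuming closed sums or Riesz bases.

*Proposition 5:* If the operator (13) is invertible for $\mathcal X$, then $N\ge N_{\min}$.

*Proof:* Otherwise, for some $\gamma,\theta$, the space $J(\omega)=J_{\Phi_\gamma\cup\Phi_\theta}(\omega)$ has dimension greater than $N$ on a set of positive measure. List $\Phi_\gamma\cup\Phi_\theta$ as $\phi_1,\ldots,\phi_K$, and let $\boldsymbol G(\omega)$ be the $N\times K$ matrix with entries $\langle T\phi_l(\omega),T\psi_n(\omega)\rangle$. The orthogonal projection onto its null space,

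$$\boldsymbol Q(\omega)=\lim_{r\to\infty}\big(\boldsymbol I+r\,\boldsymbol G^*(\omega)\boldsymbol G(\omega)\big)^{-1},$$

has bounded measurable entries. Define $y_1,\ldots,y_K$ by

$$Ty_i(\omega)=\sum_{l=1}^K\boldsymbol Q_{l,i}(\omega)\,T\phi_l(\omega).$$

Splitting this sum between $\Phi_\gamma$ and $\Phi_\theta$ and using (12), we see that $y_i\in\widetilde{\mathcal S}_{\gamma,\theta}$. Since $\boldsymbol{GQ}=0$, equation (14) gives $Ay_i=0$.

The vectors $Ty_i(\omega)$ span the part of $J(\omega)$ that is perpendicular to all the $T\psi_n(\omega)$. This part is nonzero wherever $\dim J(\omega)>N$. Hence some $y_i$ is nonzero, contradicting Proposition 1. ∎

### C. Existence of Invertible and Stable Sampling Operators

To choose a maximizer measurably in $\omega$, we use the following case of the measurable maximum theorem [11, Th. 18.19]. Let $\Omega$ be a measurable space and $\mathcal C$ a nonempty compact metric space. If $f:\Omega\times\mathcal C\to\mathbb R$ is measurable in its first argument and continuous in its second, then there is a measurable $u:\Omega\to\mathcal C$ such that $u(\omega)$ maximizes $f(\omega,\cdot)$ for every $\omega$.

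*Proposition 6:* Let $\Gamma$ be countable, and let $N=N_{\min}$ in (15) be finite. Then the admissible sets $\{\psi_n\}_{n=1}^N$ for which (13) is invertible for $\mathcal X$ are dense in $L^2(\mathbb R)^N$. If there are only $M<\infty$ distinct sums $\widetilde{\mathcal S}_{\gamma,\theta}$, then some such set is stable with bounds $\alpha=1$ and $\beta=M^2$.

*Proof:* List the distinct sums as $\mathcal V_1,\mathcal V_2,\ldots$, and let $J_k(\omega)$ be the span of the fibers of the generators of $\mathcal V_k$. After discarding a null set, we have $\dim J_k(\omega)\le N$ for all $k$ and $\omega$.

Apply the Gram–Schmidt process to these fibers, followed by the standard basis of $l_2(\mathbb Z)$. Skip dependent vectors, and stop after $N$ outputs. This produces measurable orthonormal vectors $b_{k,1}(\omega),\ldots,b_{k,N}(\omega)$ whose span contains $J_k(\omega)$. The orthonormal bases of that span are exactly

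$$e_{k,n}(\omega)=\sum_{l=1}^N(\boldsymbol U_k)_{n,l}\,b_{k,l}(\omega),$$

where $\boldsymbol U_k$ ranges over the $N\times N$ unitary matrices.

Fix admissible functions $\xi_1,\ldots,\xi_N$ and weights $w_k>0$ with finite sum $W$. The energy

$$\sum_{n=1}^N\Big\|T\xi_n(\omega)+\sum_k w_k\,e_{k,n}(\omega)\Big\|^2$$

is measurable in $\omega$. It is continuous in $(\boldsymbol U_k)_k$, which ranges over a compact metrizable space. Choose a measurable maximizer, and define $\psi_n$ by

$$T\psi_n(\omega)=T\xi_n(\omega)+\sum_k w_k\,e_{k,n}(\omega).$$

Then $\|T\psi_n(\omega)-T\xi_n(\omega)\|\le W$. Thus $\psi_n$ is admissible and $\|\psi_n-\xi_n\|\le W$.

For $y\in\mathcal V_k$, we have $Ty(\omega)\in J_k(\omega)$ almost everywhere by (12). Apply Proposition 4 in $l_2(\mathbb Z)$ at each $\omega$, square, and integrate using (14). This gives

$$\|Ay\|\ge w_k\|y\|,\qquad\|Ay-A_\Xi\,y\|\le W\|y\|, \tag{16}$$

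where $A_\Xi$ is the operator (13) formed from the $\xi_n$. By Proposition 1, $A$ is invertible for $\mathcal X$.

Admissible functions are dense in $L^2(\mathbb R)$, as we see by setting to zero all fibers whose norm exceeds a large constant. Since $W$ can be arbitrarily small, density follows. For a finite list, take $\xi_n=0$ and $w_k=1$ in (16) to obtain the stability bounds. ∎

## VI. Conclusions

We proved the minimum sampling theorem of Lu and Do, in its full generality, by maximizing the energy of a weighted sum of orthonormal bases. Any loss of information would allow a reflection to raise that energy. The same computation gives explicit lower bounds on each sum of two subspaces. It also carries over, one frequency at a time, to countable unions of finitely generated shift-invariant subspaces with finite $N_{\min}$.

The argument establishes existence. It provides neither an efficient way to find the maximizer nor a reconstruction algorithm, and the bound $\beta/\alpha\le M^2$ is weak when the number of subspaces is large. A natural next question is whether an extremal choice can give better conditioning when more than $N_{\min}$ samples are allowed.
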